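# The Least Event Rate for Pinning Linear Networks with Fast Markovian Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how few sampling events can stabilize a pinned network whose links and pinned nodes switch according to a Markov chain of speed $\nu$. We consider $m$ identical linear nodes with distinct real eigenvalues, undirected couplings, common event times, and a stable average system that satisfies explicit nondegeneracy conditions. Among all causal triggering rules, the least worst-case event rate giving mean square stability is proved to be
$$\frac{(m+\operatorname{oct}G)\,H}{\ln\nu}+O\Big(\frac1{\ln^2\nu}\Big),\qquad \nu\to\infty .$$
Here $H>0$ is the sum of the unstable eigenvalues of a node, $G$ is the graph of interactions among the eigenvectors of the average network, and $\operatorname{oct}G$ is the least number of vertices whose removal makes $G$ bipartite. For time-triggered and self-triggered rules, the same formula holds with the loops of the graph retained. The order $1/\ln\nu$ remains optimal for node-wise event times with a fixed small dwell time, when the target is the origin and a rank condition holds. The constants are evaluated in examples.

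## I. Introduction

Pinning control steers a network of coupled systems to a prescribed trajectory by applying feedback to a few of its nodes [1]. When links and controllers switch, it may be that no single configuration is stabilizing. A stable time-average system is then enough, provided the switching is fast [2], [3]. How synchronization depends on the switching rate is still being studied [4].

Event-triggered sampling is used to lower the communication load of such networks. It can outperform periodic sampling [5], although this advantage can be lost in multi-agent systems [6]. For Markovian couplings, event-triggered pinning was developed in [7] and carried to fast switching by Han, Lu and Chen [8]. They give two rules. The first forces events at a rate that does not vanish as the switching accelerates. For the second, which uses the current topology, they observe that fast switching increases the number of events. It is natural to ask how much of this load is unavoidable: *how does the least stabilizing event rate, taken over all rules, depend on the switching speed?*

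Several works treat neighbouring questions. In [9], a critical constant sampling period is found for consensus over random graphs that change only at sampling instants. In [10] and [11], average inter-sample times of deterministic linear loops are computed and optimized through finite abstractions. In [12], a data-rate theorem is proved for a timing channel, with freely designed encoder and controller. In the model of [8], by contrast, the feedback is fixed and the network keeps switching while a sample is held. To our knowledge, neither a lower bound over all rules nor a rule whose rate vanishes with the switching speed has been given for this model.

We obtain both, with matching constants, for linear nodes, undirected couplings and common event times, under Assumptions 1 and 2 below. The average system can be brought to rest with finitely many events. The switching system needs a positive worst-case rate, which tends to zero only as $1/\ln\nu$. Its constant is determined by a largest induced bipartite subgraph of a graph defined on the eigenvectors.

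Two classical ideas enter our construction. One is the annihilation of eigenvectors by step lengths matched to eigenvalues, as in Richardson's iteration and finite-time consensus [13]. The other is the two-colour ordering of relaxation methods [14]. The main work is to show that no causal rule does better to leading order, even with full knowledge of the state and topology.

Sec. II sets up the problem and proves three lemmas. Sec. III determines the least event rates and discusses node-wise event times. Sec. IV contains examples, and Sec. V concludes.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, $\otimes$ is the Kronecker product, and $a^+=\max(a,0)$. Throughout, $\varepsilon=\nu^{-1/2}$. Positive constants $c,C$ may change from line to line and do not depend on $\nu$ or on the rule. A vertex with a loop is its own neighbour, so it belongs to no independent set and no bipartite subgraph.

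## II. Preliminaries

We take the model of [8] with linear node dynamics, identity inner coupling and common event times. For $i=1,\dots,m$, $m\ge2$, and $t_k\le t<t_{k+1}$,
$$\dot x_i=Ax_i-\sum_jL_{ij}(\sigma_t)[x_j(t_k)-x_i(t_k)]-D_i(\sigma_t)[x_i(t_k)-s(t_k)].\tag{1}$$
Here $x_i\in\mathbb R^n$, and the target satisfies $\dot s=As$. Each $L(r)$ is a symmetric weighted Laplacian and each $D(r)$ is nonnegative and diagonal. The gains are absorbed in these matrices. The mode $\sigma_t$ is an irreducible finite Markov chain with generator $\nu Q$, $\nu\ge1$, and invariant distribution $\pi$. Initial conditions are deterministic.

Put $B(r)=L(r)+D(r)$, $\bar B=\sum_r\pi_rB(r)$ and $y_i=x_i-s$. Then
$$\dot y(t)=(I\otimes A)y(t)-(B(\sigma_t)\otimes I)y(t_k).\tag{2}$$
Let $(\mathcal F_t)$ be a right-continuous filtration with respect to which $\sigma_t$ is Markov. It may contain additional randomness.

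**Definition 1.** A *rule* is a sequence of stopping times $0=t_0\le t_1\le\cdots$, possibly infinite in value. The interval $[t_k,t_{k+1}]$ is *step* $k$. The rule is *self-triggered* if each $t_{k+1}$ is $\mathcal F_{t_k}$-measurable, and *time-triggered* if all $t_k$ are deterministic. It has *rate at most $R$* if, for some constant $N_0$, almost surely
$$N(t):=\#\{k\ge1:t_k\le t\}\le Rt+N_0\quad\text{for all }t .$$
Let $R_{\rm ev}(\nu)$ be the infimum of those $R$ for which every initial condition admits a rule of rate at most $R$ with $\mathbb E\|y(t)\|^2\to0$. Define $R_{\rm self}(\nu)$ and $R_{\rm time}(\nu)$ likewise within the two subclasses.

**Assumption 1.** $A$ has $n$ distinct real eigenvalues, the largest being $a_*>0$. The eigenvalues of $\bar B$ satisfy $a_*<\lambda_1<\dots<\lambda_m$.

The inequality $a_*<\lambda_1$ says that the continuously updated average system is stable. Below, $a$ ranges over the eigenvalues of $A$, and $H=\sum_aa^+$. Define
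$$h_a(\tau)=\int_0^\tau e^{-au}du,\qquad \phi_{a,i}(\tau)=1-\lambda_ih_a(\tau).$$
The function $\phi_{a,i}$ is strictly decreasing and has a simple zero at
$$\theta_{a,i}=\frac1a\ln\frac{\lambda_i}{\lambda_i-a}>0,$$
with $\theta_{0,i}=1/\lambda_i$.

Let $v_i$ be orthonormal eigenvectors of $\bar B$, and set $F_{ij}(r)=v_i^\top(B(r)-\bar B)v_j$. Let $G^\circ$ be the graph on $\{1,\dots,m\}$ in which $i,j$ are adjacent when $F_{ij}\not\equiv0$, loops included. Let $G$ be $G^\circ$ without its loops.

**Assumption 2.** $G$ is connected, and the numbers $\theta_{a,i}$ with $a>0$ are distinct.

Connectedness means that the matrices $B(r)$ have no nontrivial common invariant subspace. The second condition is automatic when $A$ has just one positive eigenvalue.

We write $\mathcal G=G$ when discussing arbitrary rules, and $\mathcal G=G^\circ$ when discussing self-triggered rules. Set
$$\kappa=m+\operatorname{oct}\mathcal G=2m-\max(|U|+|U'|),\tag{3}$$
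where the maximum is over disjoint independent sets $U,U'$ of $\mathcal G$, possibly empty.

Let $p_a$ be a unit left eigenvector of $A$, and put $z_i^a(t)=e^{-at}(v_i\otimes p_a)^\top y(t)$. Integrating (2) over step $k$ gives
$$z^a(t_k+\tau)=\big[\operatorname{diag}(\phi_{a,i}(\tau))-W^a(\tau)\big]z^a(t_k),\qquad W^a(\tau)=\int_0^\tau e^{-au}F(\sigma_{t_k+u})\,du.\tag{4}$$
By the strong Markov property, the following standard estimates apply to the entries of $W^a$ conditionally on $\mathcal F_{t_k}$.

**Lemma 1.** Let $\sum_r\pi_rg(r)=0$, $a>0$ and $X(\tau)=\int_0^\tau e^{-au}g(\sigma_u)du$. For every initial mode:

1. For $0\le\tau_1\le\tau_2\le\infty$,
$$\Big\|\sup_{\tau_1\le\tau\le\tau_2}|X(\tau)-X(\tau_1)|\Big\|_{L^4}\le C\|g\|_\infty\,\varepsilon\Big(\sqrt{h_a(\tau_2)-h_a(\tau_1)}+\varepsilon\Big).$$
On a fixed bounded interval this also holds for $a\le0$.
2. $\operatorname{Var}X(\tau)\ge c\|g\|_\infty^2\varepsilon^2h_a(\tau)$ whenever $\nu h_a(\tau)\ge C$.
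3. For fixed $\tau>0$ and $g\ne0$, $X(\tau)/\varepsilon$ converges in law to a nondegenerate Gaussian as $\nu\to\infty$.

*Proof.* Solve $Q\psi=-g$ with $\|\psi\|_\infty\le C\|g\|_\infty$. Then $M_t=\psi(\sigma_t)-\psi(\sigma_0)+\nu\int_0^tg(\sigma_u)du$ is a martingale. Put $Y_\tau=\int_0^\tau e^{-au}dM_u$. Integration by parts gives $|\nu X-Y|\le C\|g\|_\infty$. The jumps of $Y$ obey the same bound, and
$$\langle Y\rangle_\tau=\nu\int_0^\tau e^{-2au}\chi(\sigma_u)du,\qquad \chi(r)=\sum_{r'}q_{rr'}(\psi(r')-\psi(r))^2 .$$
Part 1 follows by applying the inequality $\mathbb E\sup|Y|^4\le C(\mathbb E\langle Y\rangle^2+\mathbb E\sup|\Delta Y|^4)$ of [15] to increments.

By Cauchy–Schwarz, $g(r)^2\le|q_{rr}|\chi(r)$. Moreover, $\mathbb P(\sigma_u=r)\ge c$ for $u\ge1/\nu$, and $\int_0^\tau e^{-2au}du\ge h_a(\tau)/2$. Thus $\mathbb EY_\tau^2\ge c\|g\|_\infty^2(\nu h_a(\tau)/2-1)$, which gives part 2.

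Finally, the jumps of $\varepsilon Y$ tend to zero uniformly. By the ergodic theorem, its predictable variation converges in probability to $\pi(\chi)\int_0^\tau e^{-2au}du>0$. The martingale central limit theorem [16, Thm. 7.1.4] gives part 3. ∎

The next lemma says that removing one coordinate determines the step length and excites the neighbouring coordinates. Fix disjoint intervals $J_{a,i}\subset(0,\infty)$ of positive length centred at $\theta_{a,i}$, for $a>0$. For a step of length $\tau$, let $z,z'$ be the initial and final values of $z^a$. Given $\gamma\in(0,1)$, say that $j$ is *erased* if
$$z_j\ne0,\qquad |z_j'|\le\gamma|z_j|,\qquad \varepsilon|z_l|\le\gamma|z_j|\ \text{ for every neighbour }l\ne j\text{ of }j .$$
Call the step *regular* if, for every $a>0$ and every erased $j$:

- **(R1)** $\tau\in J_{a,j}$.
- **(R2)** Suppose $i$ is adjacent to $j$ in $\mathcal G$, and $|z_l|\le\gamma|z_j|$ for every $l\ne j$ that equals $i$ or is adjacent to $i$. Then $|z_i'|\ge\gamma\varepsilon|z_j|$.

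**Lemma 2.** Under Assumptions 1 and 2, for each $\eta>0$ there are $\gamma$ and $\nu_0$ such that, for $\nu\ge\nu_0$ and every rule of the relevant class with finite $t_k$,
$$\mathbb P(\text{step }k\text{ is regular}\mid\mathcal F_{t_k})\ge1-\eta .$$

*Proof.* By a union bound it suffices to treat one $a$, which we suppress. For adjacent $i,j$ put
$$Y_{ij}=\phi_i(\theta_j)z_i-W_{ij}(\theta_j)z_j\quad(i\ne j),\qquad Y_{jj}=(\phi_j(\tau)-W_{jj}(\theta_j))z_j .$$
The second expression is used only for self-triggered rules, where $\tau$ is known at $t_k$. Hence in both cases $Y_{ij}+W_{ij}(\theta_j)z_j$ is $\mathcal F_{t_k}$-measurable.

Choose $M$ large, then $b$ small, then $\delta$ small with $[\theta_j-\delta,\theta_j+\delta]\subset J_j$. For large $\nu$, the following hold together with conditional probability at least $1-\eta$:

- $|W_{il}(u)|\le M\varepsilon$ for all $i,l,u$;
- $|Y_{ij}|\ge b\varepsilon|z_j|$ for all adjacent $i,j$;
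- $|W_{ij}(u)-W_{ij}(\theta_j)|\le b\varepsilon/4$ for $|u-\theta_j|\le\delta$.

The first and third follow from Lemma 1(1). The second follows from Lemma 1(3), since distribution functions converge uniformly to a continuous limit.

Work on this event, with $\varepsilon\le\gamma$. If $j$ is erased, (4) gives $|\phi_j(\tau)|\le(1+mM)\gamma$. For small $\gamma$ this forces $|\tau-\theta_j|\le CM\gamma\le\delta$, proving (R1).

In the situation of (R2),
$$z_i'-Y_{ij}=(\phi_i(\tau)-\phi_i(\theta_j))z_i-(W_{ij}(\tau)-W_{ij}(\theta_j))z_j-\sum_{l\ne j}W_{il}(\tau)z_l,$$
where the first term is omitted if $i=j$. In modulus, the second term is at most $|Y_{ij}|/4$ and the third is at most $(mM\gamma/b)|Y_{ij}|$. For $i\neq j$, we have $\phi_i(\theta_j)=1-\lambda_i/\lambda_j\ne0$ and $|\phi_i(\theta_j)z_i|\le(1+M/b)|Y_{ij}|$. The first term is therefore at most $CM\gamma(1+M/b)|Y_{ij}|$. For small $\gamma$ we obtain $|z_i'|\ge|Y_{ij}|/2\ge\gamma\varepsilon|z_j|$. ∎

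The lower bound rests on the following deterministic count.

**Lemma 3.** Under Assumptions 1 and 2, consider $K$ consecutive regular steps, where
$$m(K+1)\ln(1/\gamma)<\ln(1/\varepsilon).\tag{5}$$
Fix $a>0$. Let $z(0),\dots,z(K)$ be the values of $z^a$ at their endpoints, and let $K_a$ be the number of these steps with length in $\bigcup_iJ_{a,i}$. Then
$$\|z(K)\|_\infty\ge\varepsilon^{\,2K_a/\kappa+m+2}\,\|z(0)\|_\infty .$$

*Proof.* We may assume $Z=\max_k\|z(k)\|_\infty>0$. Choose levels $r_p=r_0\varepsilon^p$, $p\in\mathbb Z$, such that for all $i,k,p$,
$$|z_i(k)|>r_p\ \Longrightarrow\ |z_i(k)|>r_p/\gamma .\tag{6}$$
This is possible by (5): each nonzero $|z_i(k)|$ excludes an arc of length $\ln(1/\gamma)$ for $\ln r_0$ modulo $\ln(1/\varepsilon)$. Number the levels so that $r_1<Z\le r_0$.

Let $k_i(p)$ be the last index $k$ with $|z_i(k)|>r_p$, or $-1$ if there is none. It is nondecreasing in $p$, and $k_i(0)=-1$. Take any integer $P\ge0$ with $\|z(K)\|_\infty\le r_P$, so that $k_i(p)<K$ for $p\le P$. We prove two statements for $0\le p\le P$.

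- **(A$_p$)** If $k_j(p)\ge0$, then $j$ is erased at step $k_j(p)$.
- **(B$_p$)** If $k_j(p)\ge0$ and $i$ is adjacent to $j$, then $k_i(p+1)>k_j(p)$.

Both are vacuous for $p=0$. Assume (B$_{p-1}$), and let $k=k_j(p)\ge0$. By (6), $|z_j(k+1)|\le r_p<\gamma|z_j(k)|$. Every neighbour $l$ of $j$ has $k_l(p-1)<k$, so $\varepsilon|z_l(k)|\le r_p<\gamma|z_j(k)|$. This proves (A$_p$). By (R1), the nonnegative numbers $k_j(p)$ are distinct for distinct $j$.

For (B$_p$), fix $i$. It suffices to consider the neighbour $j$ maximizing $k=k_j(p)\ge0$. If $k_i(p)>k$, monotonicity gives the claim. Otherwise, every $l\ne j$ equal or adjacent to $i$ has $k_l(p)<k$, and hence $|z_l(k)|\le r_p<\gamma|z_j(k)|$. Then (R2) gives
$$|z_i(k+1)|\ge\gamma\varepsilon|z_j(k)|>r_{p+1},$$
which completes the induction.

Some $k_j(1)$ is nonnegative. By connectedness and (B), all $k_i(p)$ are nonnegative for $m\le p\le P$. For $m\le p<P$ put
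$$I_p=\{i:k_i(p+1)=k_i(p)\}.$$
This set is independent, because adjacent $i,j\in I_p$ would satisfy both $k_i(p)>k_j(p)$ and $k_j(p)>k_i(p)$. Also, $I_p\cap I_{p+1}=\emptyset$ when $p+2\le P$, because every $i$ has a neighbour $j$, and
$$k_i(p+2)>k_j(p+1)>k_i(p).$$

By (3), the sequences $k_i(\cdot)$ therefore have at least $\kappa$ strict increases in total between $p$ and $p+2$. Each increase of $k_i$ produces a new step with length in $J_{a,i}$, and these intervals are disjoint. Thus $K_a\ge\kappa\lfloor(P-m)/2\rfloor$, so $P\le2K_a/\kappa+m+1$. For the largest admissible $P$ we have $\|z(K)\|_\infty>r_{P+1}\ge Z\varepsilon^{P+1}$. ∎

## III. Least rates of event-triggered algorithms

Call an initial error *generic* if $z^a(0)\ne0$ for every $a>0$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\kappa=m+\operatorname{oct}G$. There are $C,d_0,\nu_0>0$ such that system (1) has the following properties for $\nu\ge\nu_0$.

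1. There is a rule of rate at most $\kappa H/\ln\nu+C/\ln^2\nu$, with all inter-event times at least $d_0$, under which $\mathbb E\|y(t)\|^2$ decays exponentially for every initial condition. Its event times depend only on the path of $\sigma$.
2. Under every rule of rate at most $\kappa H/\ln\nu-C/\ln^2\nu$, $\mathbb E\|y(t)\|^2$ grows exponentially for every generic initial error.

In particular,
$$R_{\rm ev}(\nu)=\frac{(m+\operatorname{oct}G)H}{\ln\nu}+O\Big(\frac1{\ln^2\nu}\Big).$$

*Proof of part 1.* An *$(a,i)$-step* ends at the first $\tau$ for which
$$\int_0^\tau e^{-au}\,v_i^\top B(\sigma_{t_k+u})v_i\,du=1,\tag{7}$$
or at $\tau=\theta_{a,i}+1$, whichever comes first. Its length lies between a constant $d_0>0$ and $\Theta=1+\max\theta_{a,i}$.

Let $\xi_k$ be $1$ plus the largest modulus attained during this step by an entry of $W^{a'}/\varepsilon$, over all eigenvalues $a'$ of $A$. Then $\xi_k$ is $\mathcal F_{t_{k+1}}$-measurable, and Lemma 1 gives $\mathbb E[\xi_k^4\mid\mathcal F_{t_k}]\le C$.

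If (7) is reached, the $i$-th diagonal entry in (4) vanishes. Otherwise, at the end of the step, $\phi_{a,i}\le-c$ and $\phi_{a,i}-W^a_{ii}>0$. Hence $|W^a_{ii}|\ge c$, and
$$0<\phi_{a,i}-W^a_{ii}\le|W^a_{ii}|\le|W^a_{ii}|^2/c .$$
Consequently, over an $(a,i)$-step, $z=z^a$ satisfies
$$|z_j'|\le C\xi_k^2\Big(\mu_j|z_j|+\varepsilon\max_{l\ne j,\ l\text{ adjacent to }j}|z_l|\Big),\tag{8}$$
with $\mu_j=1$ for $j\ne i$ and $\mu_i=\varepsilon^2$. We will use only that
$$\mu_i\le\varepsilon,\qquad\text{and}\qquad \mu_i\le\varepsilon^2\ \text{ if }i\text{ has no loop in }\mathcal G.\tag{9}$$

Take $U,U'$ attaining (3), and let $O$ consist of the remaining vertices. An *$a$-round* performs one $(a,i)$-step for each $i$ in $O$, then in $U'$, then in $O$ again, and then in $U$. It has $\kappa$ steps. Define
$$\|z\|_U=\max\Big(\|z\|_\infty,\ \varepsilon^{-1}\max_{i\in U}|z_i|\Big).$$

Start a round with $\|z\|_U=1$. Write $\lesssim$ for an inequality up to the product of the factors $C\xi_k^2$ accumulated so far. By (8), all coordinates remain $\lesssim1$, and a coordinate that is $\lesssim\varepsilon$ remains so. After the steps in $O$, all coordinates outside $U'$ are $\lesssim\varepsilon$. Since $U'$ is independent, each of its coordinates becomes $\lesssim\varepsilon^2$ at its own step and remains so during the other steps in $U'$. Thus $\|z\|_{U'}\lesssim\varepsilon$ halfway through the round. By symmetry, $\|z\|_U\lesssim\varepsilon^2=1/\nu$ at its end.

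Put $\ell=\ln\nu$, and let $b,T\ge1$ be parameters. A *cycle* performs, for each eigenvalue $a$ in turn,
$$q_a=\big\lceil(a^++b/\ell)\,T/\ell\big\rceil$$
consecutive $a$-rounds, and ends with one idle step of length $T$. Let $K=\kappa\sum_aq_a$.

A step devoted to another eigenvalue multiplies $\|z^a\|_\infty$ by at most $C\xi_k$. The idle step multiplies $e^{at}\|z^a\|_\infty$ by at most $C(1+T)e^{a^+T}$. Use $\|z\|_\infty\le\|z\|_U\le\|z\|_\infty/\varepsilon$ and condition successively on the steps. The conditional $L^2$ gain of $e^{at}\|z^a\|_\infty$ over a cycle is then at most
$$C_1^{K+1}\,\nu^{1/2-q_a}(1+T)e^{a^+T},\tag{10}$$
where $C_1\ge1$ is independent of $\nu,b,T$.

Choose $b=1+\kappa(H+n)\ln C_1$. For $\ell\ge b$ we have $K\le\kappa(H+n)T/\ell+\kappa n$, so (10) is at most $C\sqrt\nu(1+T)e^{-T/\ell}$. This is below $1/2$ for large $T$.

Cycle lengths lie in $[T,T+K\Theta]$, and growth within a cycle is deterministically bounded. Exponential mean square stability follows. The rule has rate at most $(K+1)/T$, which tends to $\kappa H/\ell+\kappa nb/\ell^2$ as $T\to\infty$.

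*Proof of part 2.* Take $\eta=1/2$ in Lemma 2. Let $K=\lfloor c_1\ln\nu\rfloor$, with $c_1>0$ so small that (5) holds for large $\nu$. Consider a rule of rate at most $R$ and a horizon $T$. Replace $t_k$ by $\min(t_k,T)$, which preserves self-triggering. Then $\beta=\lceil(RT+N_0+1)/K\rceil$ blocks of $K$ steps cover $[0,T]$.

With probability at least $2^{-\beta K}$, all these steps are regular. On this event, apply Lemma 3 to every block and to each of the $n_+$ positive eigenvalues. In each block $\sum_aK_a\le K$. Since $\|y(T)\|\ge e^{aT}\|z^a(T)\|_\infty$, summing logarithms gives
$$n_+\ln\|y(T)\|\ge HT-\beta\Big(\frac K\kappa+\frac{n_+(m+2)}2\Big)\ln\nu+\sum_{a>0}\ln\|z^a(0)\|_\infty .\tag{11}$$
Now $\ln\nu\le CK$, and $\beta K=RT+O(1)$ as $T\to\infty$. Including the probability $2^{-\beta K}$, we obtain
$$\frac{n_+}2\ln\mathbb E\|y(T)\|^2\ge\Big(H-\frac{R(\ln\nu+C)}\kappa\Big)T-O(1).$$
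The coefficient of $T$ is positive when $R<\kappa H/(\ln\nu+C)$. ∎

**Remark 1.** In the average system $W^a=0$, so $mn$ steps of lengths $\theta_{a,i}$ bring the error to zero. The whole rate in Theorem 1 is therefore caused by the fluctuations. Its leading constant depends on which functions $F_{ij}$ vanish, and not on the sizes of the others.

**Remark 2.** The same constant governs typical paths on logarithmic horizons. Fix $K$, take one block, and let $\eta$ be arbitrarily small. With probability tending to one as $\nu\to\infty$, uniformly in the rule and in $T$, either $N(T)\ge K$ or (11) holds with $\beta=1$. Now fix a generic initial error and take $T=u\ln\nu$ with $u$ fixed. The probability of achieving $\|y(T)\|\le1$ with fewer than $\kappa Hu-C$ events then tends to zero, where $C$ is independent of $u$.

Rule (7) watches the topology between events. The next theorem gives the cost of fixing each event time in advance.

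**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $\kappa=m+\operatorname{oct}G^\circ$. Then part 1 of Theorem 1 holds with a deterministic, periodically repeated schedule, and part 2 holds for all self-triggered rules. Hence $R_{\rm time}(\nu)$ and $R_{\rm self}(\nu)$ are both
$$\frac{(m+\operatorname{oct}G^\circ)H}{\ln\nu}+O\Big(\frac1{\ln^2\nu}\Big).$$

*Proof.* Give an $(a,i)$-step the length $\theta_{a,i}$. The $i$-th diagonal entry in (4) is then $-W^a_{ii}$. Its modulus is at most $\varepsilon\xi_k$, and it vanishes if $i$ has no loop in $G^\circ$. Thus (8) and (9) hold with $\mathcal G=G^\circ$, and the construction above applies. Lemmas 2 and 3 were proved for self-triggered rules with this graph, so the proof of the lower bound applies as well. ∎

**Remark 3.** The gain from event triggering is
$$\lim_{\nu\to\infty}\frac{R_{\rm time}(\nu)}{R_{\rm ev}(\nu)}=\frac{m+\operatorname{oct}G^\circ}{m+\operatorname{oct}G}\in[1,2].$$
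An event trigger can cancel the fluctuation that an eigenvector exerts on itself, but not the fluctuation that it passes to its neighbours.

In [8], each node has its own event times. For the target $s=0$, this replaces $y(t_k)$ in (2) by the vector $\hat y(t)$ of the nodes' latest samples, with $\hat y(0)=y(0)$. We show that, under a dwell time and a rank condition, this freedom does not improve the order of the rate. Now $t_k$ lists the instants at which at least one node samples.

**Proposition 1.** Suppose Assumption 1 holds, $s=0$, and
$$\dim\operatorname{span}\{B(r)w\}_r\ge2\quad\text{for every }w\ne0 .\tag{12}$$
For each $d>0$ there are $C,\nu_0$ with the following property. Let $\nu\ge\nu_0$ and $z^{a_*}(0)\ne0$. Consider any causal node-wise rule in which successive samples of each node are at least $d$ apart. If it has rate at most $R$ and $\mathbb E\|y(t)\|^2\to0$, then
$$R\ge\frac{2a_*}{\ln\nu+C}.$$
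If Assumption 2 also holds and $d\le d_0$, the least rate of such rules is therefore of order $1/\ln\nu$.

*Proof.* Write $a=a_*$. Let $z_k$ and $w_k$ be the images under $e^{-at_k}(I\otimes p_a)^\top$ of $y(t_k)$ and of the updated vector $\hat y(t_k)$. Put
$$S_k=\max(\|z_k\|,\|w_k\|),\qquad\rho_k=\|z_k\|/S_k .$$
Parametrize step $k$ by $h=h_a(\tau)\in[0,1/a]$. The scaled error follows
$$Z(h)=z_k-h\bar Bw_k-X(h),\qquad X(h)=\int_0^\tau e^{-au}(B(\sigma_{t_k+u})-\bar B)w_k\,du .$$
We claim that there are $c,p,K_0>0$ such that, if $\nu\rho_k\ge K_0$, then with conditional probability at least $p$,
$$\|Z(h)\|\ge c\,\varepsilon S_k\sqrt{\max(\rho_k,h)}\quad\text{for all }h.\tag{13}$$

Since $\|Z(h)-z_k\|\le C\|w_k\|$, this is immediate when $\|z_k\|$ exceeds a large constant times $\|w_k\|$. Otherwise normalize $\|w_k\|=1$, so that $S_k\le C$. Put
$$h_*=\min(\|z_k\|/\|\bar Bw_k\|,\,1/a).$$
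Then $h_*$ is comparable to $\rho_k$, and $\|z_k-h\bar Bw_k\|\ge\lambda_1|h-h_*|$.

By (12) and compactness, there is a unit vector $v\perp\bar Bw_k$ with $\max_r|v^\top B(r)w_k|\ge c$. By Lemma 1, for large $K_0$ the variable $v^\top Z(h_*)$ has variance at least $c\varepsilon^2h_*$ and centred $L^4$ norm at most $C\varepsilon\sqrt{h_*}$. The Paley–Zygmund inequality gives constants $c_2,p>0$ such that
$$|v^\top Z(h_*)|\ge2c_2\varepsilon\sqrt{h_*}$$
with probability at least $3p$.

Choose $\delta\in(0,1)$ small and $K_0$ large. By Lemma 1(1), outside an event of probability $p$,
$$\|X(h)-X(h_*)\|\le c_2\varepsilon\sqrt{h_*}\quad\text{for }|h-h_*|\le\delta h_* .$$
Together these prove (13) in this window.

Outside the window, $|h-h_*|\ge\delta\max(h,h_*)/2$. Apply Lemma 1(1) and Chebyshev's inequality on the ranges $h\le2^{j+1}h_*$. The probability that $\|X(h)\|>\lambda_1\delta\max(h,h_*)/4$ for some $h$ is at most
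$$\sum_{j\ge0}\frac{C}{\delta^2\nu2^jh_*}\le p$$
for large $K_0$. On the complementary event, $\|Z(h)\|\ge\lambda_1\delta\max(h,h_*)/4$ outside the window. Since $\nu h_*\ge1$, this completes the proof of (13).

We have $S_{k+1}\le S_k+\|z_{k+1}\|$. Hence (13) implies
$$\|z_{k+1}\|\ge c\varepsilon\|z_k\|,\qquad \nu\rho_{k+1}\ge c\sqrt{\nu\max\big(\rho_k,\,h_a(t_{k+1}-t_k)\big)} .$$
Among any $m+1$ consecutive sampling instants, some node samples twice. So any $m$ consecutive steps include one of length at least $d/m$. Since $\rho_0=1$, the second inequality gives $\nu\rho_k\ge c\,\nu^{2^{-m}}\ge K_0$ for large $\nu$, as long as (13) held at all earlier steps.

We may therefore iterate (13) over all steps begun before a horizon $T$. There are at most $RT+N_0+1$ of them, and so
$$\mathbb E\|y(T)\|^2\ge e^{2aT}(pc^2/\nu)^{RT+N_0+1}\|z_0\|^2 .$$
Letting $T\to\infty$ proves the bound. The matching order is attained by the rule of Theorem 1. ∎

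## IV. Examples

In these examples $A$ has distinct real eigenvalues, exactly one of them positive. The gains are large enough that $\lambda_1>a_*$.

**Example 1 (one connection at a time).** Take a path with a controller at each end. In each of $m+1$ equally likely modes, exactly one link or controller is active. Thus $B(r)=g\,b_rb_r^\top$ with $g>0$, where $b_0=e_1$, $b_m=e_m$ and $b_r=e_r-e_{r+1}$ for $0<r<m$. No single mode is stabilizing.

The matrix $\bar B$ has simple eigenvalues, with $v_i(j)$ proportional to $\sin(ij\pi/(m+1))$. Since every $v_i(1)\ne0$, the graph $G$ is complete, and $\operatorname{oct}G=m-2$. The quantity $(b_r^\top v_i)^2$ is proportional to $1+\cos(i(2r+1)\pi/(m+1))$, which is constant in $r$ only for $i=(m+1)/2$. Every other vertex therefore has a loop in $G^\circ$. Hence
$$R_{\rm ev}\sim\frac{(2m-2)H}{\ln\nu},\qquad R_{\rm time}\sim\frac H{\ln\nu}\times\begin{cases}2m,&m\text{ even},\\2m-1,&m\text{ odd}.\end{cases}$$
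For $m=2$, event triggering gains the full factor of two. Condition (12) also holds: for $w\ne0$, the sequence $0,w_1,\dots,w_m,0$ changes value at least twice, and the $b_r$ are pairwise nonparallel.

**Example 2 (a moving controller).** Fix a path with equal link weights, and let one controller of gain $g$ jump between its ends at equal rates. Then $\bar B$ is irreducible and tridiagonal, so its eigenvalues are simple and $v_i(1)\neq0$. Each $v_i$ is even or odd under reflection of the path, and
$$F_{ij}=\pm\tfrac g2\big[v_i(1)v_j(1)-v_i(m)v_j(m)\big].$$
This is nonzero exactly when the parities differ. Thus $G=G^\circ$ is complete bipartite, and all three least rates are asymptotic to $mH/\ln\nu$.

**Example 3 (every graph occurs).** Let $E$ be the adjacency matrix of any connected graph on $m$ vertices, with any set of loops. Choose a symmetric $\bar B$ with simple eigenvalues, negative off-diagonal entries and row sums greater than $a_*$. Put $V=[v_1,\dots,v_m]$. For small $\delta>0$, both matrices $\bar B\pm\delta VEV^\top$ are weighted Laplacians plus positive diagonal matrices. Switching between them at equal rates realizes the given graph as $G^\circ$.

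## V. Conclusions

For undirected linear networks with common event times satisfying Assumptions 1 and 2, the least worst-case event rate tends to zero logarithmically as the switching accelerates. Its leading constant is $(m+\operatorname{oct}G)H$. Fixing event times in advance amounts to keeping the loops of the graph, and asymptotically costs at most a factor of two.

For node-wise event times we have determined only the order, for the target $s=0$, under a dwell time and condition (12). The sharp constant in that case remains open. Directed couplings, nonreal node eigenvalues and nonlinear nodes are not covered.
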